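\documentclass[]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\1}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sS}{\mathsf S}
\newcommand{\sR}{\mathsf R}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sW}{\mathsf W}
\newcommand{\sB}{\mathsf B}
\newcommand{\sh}{\mathsf h}

\title{Sharp particle thresholds for evidence estimation by sequential imputation in finite and infinite mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential imputation estimates the marginal likelihood of a conjugate mixture model without bias, in one pass over the data and without MCMC. It is commonly expected to degenerate as the sample size $n$ grows, whether or not the particles are resampled. We determine the number $N$ of particles that it needs when the data come from a fixed finite mixture. Suppose first that the fitted model is regular and has the true number $K_0\ge2$ of components, which covers multivariate normal mixtures with unknown means and covariances. Without resampling the threshold is $n^{\tau+o(1)}$, where $2\tau$ is the trace of the fraction of missing information. Resampling at times $1,2,4,8,\dots$ lowers it to $\log n$: the relative error vanishes as soon as $N/\log n\to\infty$, and no unbiased resampling rule succeeds with $N=o(\log n)$ independently propagated particles. Redundant components change the answer. For $d$-dimensional normal location mixtures with a compactly supported base measure, the threshold of the same filter is $n^{M/4+o(1)}$ under a Dirichlet process prior with concentration $M$, and $n^{\alpha(K-K_0)/4+o(1)}$ for $K>K_0$ components with Dirichlet parameter $\alpha<d/2$. In these two cases we give an unbiased modification that needs only $n^{\varepsilon}$ particles, for any prescribed $\varepsilon>0$.
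\end{abstract}

\section{Introduction}

Finite mixtures and Dirichlet process mixtures (DPM) are the standard Bayesian descriptions of a population made of unobserved groups. Choosing the number of groups, or checking a finite mixture against a nonparametric alternative, requires the evidence
\[
m_n=\int\prod_{i=1}^np_\vartheta(y_i)\,\Pi(d\vartheta)
\]
of each model. The best known estimators \citep{chib95,fs04} are built on an MCMC sample and have to account for the $K!$ modes of a posterior with $K$ components. \citet{hrr22} compared them with a much simpler method, the sequential imputation of \citet{klw94}, which allocates the observations one at a time and never revisits an allocation. They found it the most stable choice for finite mixtures with large $n$, and they made it an ingredient of their estimator for the DPM. Their comparison is numerical, and it leaves open how the cost of the method grows with $n$.

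Earlier work gives reasons for pessimism. The variance of the importance weights increases with $n$ \citep{klw94}. Adding resampling gives the particle filters for mixtures of \citet{fearnhead04} and \citet{carvalho10}, but the state of such a filter is a sufficient statistic of its whole past. The usual bounds for stable filters, under which the number of particles should be proportional to the time horizon \citep{cerou11,berard14}, rely on a forgetting assumption and do not apply. \citet{chopin10} for mixtures and \citet{kantas15} for state-space models argue, with supporting experiments, that filters of this kind deteriorate over time. For particles that carry a fixed value of the parameter, a polynomial deterioration is proved by \citet{chopin04}. Positive results concern other algorithms, which move the particles by MCMC \citep{chopin02,lefay26} or start a sampler from a consistent estimate \citep{kumar26}.

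We show that for a regular finite mixture the deterioration can be removed almost entirely by resampling rarely. The filter of Section~\ref{sec:finite} resamples each time the sample size doubles. It estimates the evidence with vanishing relative error, and posterior probabilities with vanishing error, as soon as $N/\log n\to\infty$. No resampling rule can improve on this order (Theorem~\ref{th:log}). Without resampling the requirement is a power of $n$, whose exponent is half the total fraction of missing information (Theorem~\ref{th:sis}). No assumption is made on the separation of the components or on the local maxima of the likelihood.

The reason is that future observations can inform on the first $t$ allocations only through the parameter. Knowing these allocations narrows the posterior of the parameter by no more than a constant factor. The entire future therefore reweights the particles by a factor of order one, however long it is, and the filter behaves like a stable one with time horizon $\log n$.

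This explanation fails when the model has more components than the data need, as the DPM always does under a finite mixture. For normal location mixtures we find the exact exponent in that case too (Theorem~\ref{th:red}). The loss occurs around the $\sqrt n$-th observation, and Section~\ref{sec:dpm} introduces a modification that reduces the exponent as much as one wishes (Theorem~\ref{th:cap}). All results are stated in Section~\ref{sec:theory}. They are asymptotic in $n$ for a fixed true mixture, and we do not track how the constants depend on it.

Several of our tools are known. That the size of an importance sample is governed by the typical log-weight under the target is due to \citet{cd18}. Our upper bounds use the conditional particle filter of \citet{adh10}, through a computation close to that of \citet{alv18}. Geometrically spaced resampling times already occur in \citet{chopin02}, where each is followed by an MCMC move that rereads all past data.

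\section{Sequential imputation for finite mixtures}\label{sec:finite}

The finite mixture with $K$ components and kernel $f(\cdot|\theta)$, $\theta\in\Theta\subset\mathbb R^d$, is
\[
y_i\mid z_i,\vartheta\sim f(\cdot|\theta_{z_i}),\qquad \Pr(z_i=k\mid\vartheta)=\varpi_k,\qquad \varpi\sim\mathcal D(\alpha,\dots,\alpha),\qquad\theta_k\overset{iid}\sim G_0,
\]
where $\vartheta=(\varpi,\theta_1,\dots,\theta_K)$ and the pairs $x_i=(y_i,z_i)$ are independent given $\vartheta$. We write $\Pi$ for the prior, $p_\vartheta$ for densities given $\vartheta$, and $p$ for densities with $\vartheta$ integrated out. Let $m_t=p(y_{1:t})$, with $m_0=1$, and let $\pi_u(z_{1:t})=p(z_{1:t}|y_{1:u})$ for $t\le u$.

\subsection{Existing estimators}

\paragraph{Sequential importance sampling (SIS).} Set $g_i=p(y_i|x_{1:i-1})$ and $q_i(k)=p(z_i=k|x_{1:i-1},y_i)$, both of which are functions of $z_{1:i-1}$. If the set $C_k$ of previous observations allocated to component $k$ has $n_k$ elements, then
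\begin{equation}\label{eq:pred}
g_i\,q_i(k)=\frac{n_k+\alpha}{i-1+K\alpha}\int f(y_i|\theta)\,G_0(d\theta|C_k),
\end{equation}
where $G_0(\cdot|C_k)$ is the posterior given these observations. SIS starts with $N$ empty paths, or particles, of weight $1/N$. At step $i$ every particle multiplies its weight by its own $g_i$ and draws $z_i$ from its own $q_i$, independently of the other particles. Let $\hat\nu_t$ be the weighted empirical measure of the paths after step $t$, and let $\hat m_t$ be its total mass. Then $\hat\nu_t$ is unbiased for
\[
\nu_t(z_{1:t})=\prod_{i\le t}g_i\,q_i(z_i)=m_t\,\pi_t(z_{1:t}),
\]
and $\hat m_n$ is unbiased for $m_n$. We write $W_{s,t}=\prod_{s<i\le t}g_i$.

\paragraph{Resampling.} An \emph{unbiased resampling rule} may, after any step, replace the particles by at most $N$ weighted copies of them. The only requirement is that the total weight of the copies of each particle has conditional expectation equal to the weight of that particle. The rule may depend on the history of the run and on all of $y_{1:n}$. This includes multinomial, residual, stratified and systematic resampling, at fixed or adaptive times, with or without look-ahead. Under any such rule $\hat\nu_t$ remains unbiased.

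\subsection{Proposed estimator}

\paragraph{The dyadic filter.} Run SIS, and after each step $t\in\{1,2,4,8,\dots\}$ with $t<n$ resample multinomially. That is, draw $N$ particles independently from $\hat\nu_t/\hat m_t$ and give each the weight $\hat m_t/N$. Return $\hat m_n$.

For a conjugate prior a particle only needs to store the sufficient statistics of its $K$ clusters. The filter then reads each observation once, keeps $O(NK)$ statistics in memory, and evaluates \eqref{eq:pred} $nNK$ times.

\section{Sequential imputation for overfitted and Dirichlet process mixtures}\label{sec:dpm}

In the DPM the observations have density $f_P=\int f(\cdot|\theta)\,dP(\theta)$ with $P\sim DP(M,G_0)$. We treat it together with the finite mixture, for which $P=\sum_k\varpi_k\delta_{\theta_k}$. Put $\alpha=0$ for the DPM and $M=K\alpha$ for the finite mixture. Clusters are now numbered in order of appearance, so that $z_{1:t}$ is a partition, and $K_+(t)$ is its number of blocks. For the finite mixture this does not change the law of $\hat m_n$.

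\subsection{Existing algorithm}

SIS applies with \eqref{eq:pred} for each existing cluster, the denominator being $i-1+M$, and with the further term
\begin{equation}\label{eq:new}
\frac{M-\alpha K_+(i-1)}{i-1+M}\int f(y_i|\theta)\,G_0(d\theta)
\end{equation}
for a new cluster \citep{mcl99,bc03}. The dyadic filter is defined as before.

\subsection{Proposed algorithm}

Suppose that the data have $K_0$ components. In the setting of Section~\ref{sec:red}, the posterior at time $n$ gives the redundant atoms a total weight close to $n^{-1/2}$. The paths that matter at time $n$ thus use only $K_0$ clusters until a time close to $\sqrt n$. Such paths are polynomially rare under the posterior at time $\sqrt n$, and resampling discards them. The following scheme protects them without knowledge of $K_0$.

\paragraph{The capped filter.} Fix $\eta\in(0,1/2)$, and let $n_0=\lfloor n^{1/2-\eta}\rfloor$ and $\bar k=\lceil\log n\rceil$.
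\begin{enumerate}
\item For each $k=1,\dots,\bar k$, run a dyadic filter with $N$ particles and one change: during the first $n_0$ steps, a particle that already has $k$ clusters replaces \eqref{eq:new} by zero when it computes $g_i$ and $q_i$. Let $\hat m^{(k)}$ be the final weight of the particles with $K_+(n_0)=k$.
\item Run one unmodified dyadic filter, and let $\hat m^{(0)}$ be the final weight of the particles with $K_+(n_0)>\bar k$.
\item Return $\hat m_n^{\rm cap}=\sum_{k=0}^{\bar k}\hat m^{(k)}$.
\end{enumerate}
For $k\geq1$ the mean of $\hat m^{(k)}$ is $m_n\pi_n(K_+(n_0)=k)$, and $\hat m^{(0)}$ accounts for the remaining paths. Hence $\hat m_n^{\rm cap}$ is unbiased for every data set.

\section{Asymptotic behaviour of the estimators}\label{sec:theory}

From now on the $y_i$ are independent with density $f_0=\sum_{k=1}^{K_0}\varpi_k^0f(\cdot|\theta_k^0)$, where the weights are positive and the atoms distinct. Let $\vartheta_0$ be this parameter, $P_0$ the mixing measure and $D=K_0(d+1)-1$. The number of particles $N=N_n$ is deterministic. Limits are in probability, jointly over the data and the simulation.

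\subsection{Regular finite mixtures}

Let $K=K_0\ge2$.

\medskip\noindent\textbf{Assumption A1} [Regularity] On a neighbourhood $V\subset\Theta$ of the true atoms, $G_0$ has a positive $C^1$ density and $\theta\mapsto f(y|\theta)$ is positive and $C^3$. The derivatives of $\log f(y|\theta)$ of orders one to three are bounded on $V$ by a function $H(y)\ge1$ with $\int H(y)^r\sup_{\theta\in V}f(y|\theta)\,dy<\infty$ for all $r$. Here $dy$ is the dominating measure on a Euclidean sample space.

\medskip\noindent\textbf{Assumption A2} [Identifiability] The Fisher information $I$ of $y_1$ at $\vartheta_0$ is nonsingular. Every sequence of parameters whose mixtures converge weakly to $f_0$ converges to $\vartheta_0$ up to relabelling.

\begin{remark}
Both assumptions hold for multivariate normal mixtures with unknown means and covariances under a normal-inverse-Wishart prior, and in particular for the univariate model used by \citet{hrr22}. One can take a polynomial for $H$. The matrix $I$ is nonsingular because distinct normal densities are linearly independent over the polynomials. Along a sequence of mixtures converging weakly to $f_0$, components with non-vanishing weight are tight and cannot have a singular limit, so the identifiability theorem of \citet{ys68} gives the rest of A2.
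\end{remark}

Let $I_c$ be the Fisher information of the complete observation $x_1$ at $\vartheta_0$, and define
\[
\tau=\tfrac12\tr(\Id-I_c^{-1}I).
\]
The matrix $\Id-I_c^{-1}I$ is the fraction of missing information, which also governs the convergence of EM \citep{dlr77}. We have $0<\tau<D/2$, because $p_\vartheta(z|y)$ has a nonzero derivative in the weights and $I$ is nonsingular.

\begin{theorem}\label{th:sis}
Assume A1 and A2, and use SIS without resampling. For every $\varepsilon>0$, $\hat m_n/m_n\to1$ if $N\ge n^{\tau+\varepsilon}$, and $\hat m_n/m_n\to0$ if $N\le n^{\tau-\varepsilon}$.
\end{theorem}

Thus SIS scales well when the allocations add little information to the data, but it always needs a power of $n$. The next theorem is our main result.

\begin{theorem}\label{th:log}
Assume A1 and A2.
\begin{enumerate}
\item[(i)] If $N/\log n\to\infty$, the dyadic filter satisfies $\hat m_n/m_n\to1$. Moreover
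$\hat\nu_n(\varphi_n)/\hat m_n-\pi_n(\varphi_n)\to0$
for every sequence of functions $\varphi_n(y_{1:n},z_{1:n})$ with values in $[0,1]$.
\item[(ii)] If $N/\log n\to0$, then $\hat m_n/m_n\to0$ under every unbiased resampling rule.
\end{enumerate}
\end{theorem}

\begin{remark}
The choice $\varphi_n=\Pi(\vartheta\in E_n|x_{1:n})$ shows that the filter recovers the posterior probability of any sequence of parameter sets $E_n$. In particular it gives the right mass to each of the $K!$ modes, with no permutation step.
\end{remark}

\begin{remark}
By Markov's inequality, a nonnegative unbiased estimator exceeds its target by at most a factor $O_P(1)$. So whenever the exact Bayes factor of the true model against a competitor tends to infinity, so does its estimate by dyadic filters with $N/\log n\to\infty$. The competitor may be another finite mixture or a DPM. Estimating the value of that Bayes factor is harder, as we now show.
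\end{remark}

\subsection{Overfitted and Dirichlet process mixtures}\label{sec:red}

\noindent\textbf{Assumption A3} [Normal location mixtures] The kernel is $\mathcal N(\theta,\Id_d)$. The set $\Theta$ is a compact box with the $K_0\ge1$ true atoms in its interior, and $G_0$ has a density bounded away from zero and infinity on $\Theta$. The fitted model is either the DPM with fixed $M>0$, or a finite mixture with $K>K_0$ and $0<\alpha<d/2$.

\medskip
A product of truncated normal distributions is an admissible $G_0$ for which \eqref{eq:pred} is explicit. The condition $\alpha<d/2$ is the one under which redundant components are emptied \citep{rm11}. Let $\kappa=M-\alpha K_0$, that is, $\kappa=M$ for the DPM and $\kappa=\alpha(K-K_0)$ for the finite mixture.

\begin{theorem}\label{th:red}
Assume A3, and use the dyadic filter. If $N\ge n^b$ with $b>\kappa/4$, then $\hat m_n/m_n\to1$. If $N=\lceil n^b\rceil$ with $0<b<\kappa/4$, then $\hat m_n/m_n\to0$.
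\end{theorem}

\begin{theorem}\label{th:cap}
Assume A3. If $N\ge n^b$ with $b>\kappa\eta$, then $\hat m_n^{\rm cap}/m_n\to1$.
\end{theorem}

Since $\kappa\le M$ and $M$ is known, any exponent $b>0$ is attained by choosing $\eta<b/M$.

\subsection{Technical lemmas}

In this subsection the data are fixed, and $\mathbf P$ and $\mathbf E$ refer to the simulation. The two lemmas hold for arbitrary positive weights $g_i$ and proposals $q_i$, with $\nu_t=\prod_{i\le t}g_iq_i=m_t\pi_t$. They therefore apply to the capped filters as well.

Both proofs use the law $\mathbf P^*$ of a run together with one marked final particle. Its density with respect to $\mathbf P$ times counting measure is the final weight of the marked particle divided by $m_n$. Under $\mathbf P^*$ the run has density $\hat m_n/m_n$ with respect to $\mathbf P$, and the marked path has law $\pi_n$.

Given times $0=t_0<t_1<\dots<t_L=n$, define for $1\le j\le k\le L$, with $(s,t,u)=(t_{j-1},t_j,t_k)$,
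\begin{equation}\label{eq:B}
B_{jk}=\frac{\pi_u(z_{1:t})}{\pi_s(z_{1:s})\prod_{s<i\le t}q_i(z_i)}=\frac{m_s\,W_{s,t}\,p(y_{t+1:u}|x_{1:t})}{m_u},\qquad B=\max_{k}\sum_{j\le k}B_{jk}.
\end{equation}
For general weights, $p(y_{t+1:u}|x_{1:t})$ stands for $\sum_{z_{t+1:u}}\prod_{t<i\le u}g_iq_i$.

\begin{lemma}\label{lem:up}
Suppose that multinomial resampling is performed exactly at $t_1,\dots,t_{L-1}$. If $\pi_n(B>\epsilon N)\le\epsilon\le1/2$, then for every $\varphi$ with values in $[0,1]$,
\[
\mathbf E\,\big|\hat\nu_n(\varphi)/m_n-\pi_n(\varphi)\big|\le3\sqrt\epsilon .
\]
Moreover, $\pi_n(B>L^3\max_jB_{jL})\le1/L$ in all cases.
\end{lemma}

\begin{proof}
Multiply the final weight of the marked particle by the probabilities with which its ancestors were selected and propagated. The product telescopes to $N^{-L}\nu_n(z)$. Hence under $\mathbf P^*$, given the marked path $z$, the other $N-1$ particles of each block are selected and propagated as in the original algorithm. Let $Q_k$ be the kernel that extends a path over block $k$ and multiplies by its weight, so that $\nu_{t_k}=\nu_{t_{k-1}}Q_k$. Then
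\[
\mathbf E^*[\hat\nu_{t_k}|z]=(1-N^{-1})\,\mathbf E^*[\hat\nu_{t_{k-1}}|z]\,Q_k+N^{-1}\,\mathbf E^*[\hat m_{t_{k-1}}|z]\,W_{t_{k-1},t_k}\,\delta_{z_{1:t_k}}.
\]
Put $e_k=\mathbf E^*[\hat m_{t_k}|z]/m_{t_k}$. Iterating gives, for $0\le\varphi\le1$,
\[
\mathbf E^*[\hat\nu_{t_k}(\varphi)|z]/m_{t_k}\le\pi_{t_k}(\varphi)+N^{-1}\sum_{j\le k}e_{j-1}B_{jk}.
\]
On $A=\{B\le\epsilon N\}$ we get $e_k\le2$ by induction, so the right side is at most $\pi_{t_k}(\varphi)+2\epsilon$. Let $Y=\hat\nu_n(\varphi\1_A)/m_n$. Then $\mathbf EY\ge\pi_n(\varphi)-\epsilon$ and
\[
\mathbf EY^2\le\mathbf E^*\big[\varphi(z)\1_A(z)\,\hat\nu_n(\varphi)/m_n\big]\le\pi_n(\varphi)\{\pi_n(\varphi)+2\epsilon\}.
\]
Thus $\mathbf E(Y-\pi_n(\varphi))^2\le4\epsilon$, and paths outside $A$ contribute at most $\epsilon$ in mean. For the last claim, each ratio $B_{jk}/B_{jL}=\pi_{t_k}(z_{1:t_j})/\pi_n(z_{1:t_j})$ has $\pi_n$-mean at most one. Apply Markov's inequality to the sum of these ratios.
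\end{proof}

\begin{lemma}\label{lem:low}
For $l=1,\dots,J$ let $\Phi^l=\sum_{i\le n}\phi^l_i(z_{1:i})$, where $|\phi_i^l|\le i^{-1/2}$ and $\phi_i^l$ has mean zero when $z_i\sim q_i$. Under any unbiased resampling rule and for every $a>0$,
\[
\mathbf E\min(1,\hat m_n/m_n)\le\pi_n\big(\max_l\Phi^l\le2a\big)+2JN(1+\log n)/a^2 .
\]
\end{lemma}

\begin{proof}
Let $\Sigma^l$ be the sum of $\phi^l_i$ over all steps $i$ and all particles propagated at step $i$, and let $E=\{\max_l\Sigma^l\le a\}$. The left side is at most $\mathbf P(E^c)+\mathbf P^*(E)$. Under $\mathbf P$, $\Sigma^l$ is a sum of martingale differences with variance at most $N(1+\log n)$, so Chebyshev's inequality bounds $\mathbf P(E^c)$.

By unbiasedness and backward induction, the expected final weight of the descendants of a particle after step $i$ is its weight times $p(y_{i+1:n}|x_{1:i})$. This does not involve the draws of the other particles at step $i$. Under $\mathbf P^*$, condition on the run before these draws and on which current particle is the ancestor of the marked one. The other particles then still draw independently from their $q_i$. Hence $\Sigma^l$ equals $\Phi^l$ of the marked path plus a sum of martingale differences with variance at most $N(1+\log n)$. Chebyshev's inequality now bounds $\mathbf P^*(E)$.
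\end{proof}

\section{Conclusion and perspectives}

For a regular finite mixture, sequential imputation needs $n^{\tau+o(1)}$ particles, and about $\log_2n$ resampling steps reduce the threshold to $\log n$. Redundant components bring back a polynomial cost. Under A3 its cause is the early loss of paths with few clusters, and capping the number of clusters at the start of the run makes the exponent arbitrarily small.

Several cases are not covered. Theorems~\ref{th:red} and~\ref{th:cap} leave out location-scale kernels, unbounded base measures, $\alpha\ge d/2$ and a random $M$. None of the theorems treats misspecified models or a number of components growing with $n$. Finally, the lower bound $\log n$ uses the independence of the imputations. We do not know whether a scheme that couples them, such as that of \citet{fearnhead04}, can beat it.

\appendix

\section{Additional lemmas for regular mixtures}

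Assume A1 and A2. Let $\mathbb P_0$ be the law of $x_1,x_2,\dots$ under $\vartheta_0$, so that the $z_i$ are the true allocations. After an affine change of parameter we may assume that
\[
\vartheta_0=0,\qquad I_c=\Id,\qquad I=\Id-\Gamma,\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_D),\quad 0\le\gamma_l<1 .
\]
Then $2\tau=\tr\Gamma$. Let $c_0$ be the prior density at $0$. With gradients taken at $\vartheta=0$, set
\[
S_t=\sum_{i\le t}\nabla\log p_\vartheta(y_i),\qquad R_t=\sum_{i\le t}\nabla\log p_\vartheta(z_i|y_i),\qquad h_t=(S_t+R_t)/t .
\]
By A1 the increments of $S$ and $R$ are centred and uncorrelated, have covariances $I$ and $\Gamma$, and have moments of all orders. Fix $\epsilon=1/30$ in this appendix. A centred random walk in $\mathbb R^m$ with moments of all orders can be coupled with a Brownian motion of the same covariance so that their difference is almost surely $O(t^\epsilon)$ \citep{einmahl89}. This gives independent Brownian motions $\sS$ and $\sR$ approximating $S$ and $R$. Put $\sh_v=(\sS_v+\sR_v)/v$, and for $t\le u$,
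\begin{align*}
Z(t,u)&=\int\prod_{i\le u}\frac{p_\vartheta(y_i)}{p_0(y_i)}\prod_{i\le t}\frac{p_\vartheta(z_i|y_i)}{p_0(z_i|y_i)}\,\Pi(d\vartheta),\\
\sZ(t,u)&=\int_{\mathbb R^D}\exp\Big\{\vartheta\cdot(\sS_u+\sR_t)-\tfrac12\vartheta^\top(uI+t\Gamma)\vartheta\Big\}\,d\vartheta,\\
\sW_{s,t}&=\exp\Big\{\int_s^t\sh_v\cdot d\sS_v-\tfrac12\int_s^t\sh_v^\top I\sh_v\,dv\Big\}.
\end{align*}
Finally let $\bar W_{s,t}=W_{s,t}/\prod_{s<i\le t}f_0(y_i)$ and $\psi(y)=\nabla p_\vartheta(z=1|y)$.

\begin{lemma}\label{lem:exp}
Almost surely:
\begin{enumerate}
\item[(i)] $Z(0,u)\sim K!\,c_0\,\sZ(0,u)$ as $u\to\infty$, and $Z(t,u)\sim c_0\,\sZ(t,u)$ as $t\to\infty$, uniformly in $u\ge t$;
\item[(ii)] $\bar W_{s,t}\sim\sW_{s,t}$ as $s\to\infty$ along powers of two, uniformly in $s<t\le2s$;
\item[(iii)] $q_{i+1}(1)=p_0(1|y_{i+1})+h_i\cdot\psi(y_{i+1})+O(i^{-2/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
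Near $0$ and its relabellings, the derivatives of order $r\le3$ of $\log p_\vartheta(y)$ and $\log p_\vartheta(z|y)$ are bounded by $CH(y)^r$. Almost surely $H(y_i)=O(i^\epsilon)$, the centred partial sums of the scores and Hessians at $0$ are $O(u^{1/2+\epsilon})$, and the averages of $H^3$ converge.

(i) Let $U$ be a small fixed ball around $0$. On $U$ the logarithm of the integrand of $Z(t,u)$ is
\begin{equation}\label{eq:lan}
\vartheta\cdot(S_u+R_t)-\tfrac12\vartheta^\top(uI+t\Gamma)\vartheta+O(u^{1/2+\epsilon}|\vartheta|^2)+O(u|\vartheta|^3),
\end{equation}
where the last constant is eventually deterministic. On $U_u=\{|\vartheta|\le u^{-1/2+2\epsilon}\}$ the error is $O(u^{-1/2+6\epsilon})$, and so is the relative variation of the prior density. On $U\setminus U_u$ the integrand is at most $\exp(-cu^{4\epsilon})$. The Gaussian integral is at least $cu^{-D/2}$, and replacing $(S,R)$ by $(\sS,\sR)$ changes its logarithm by $O(u^{-1/2+2\epsilon})$. So $U$ contributes $c_0\sZ(t,u)(1+o(1))$.

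If $t=0$, each relabelled copy of $U$ contributes the same amount. Now let $t\to\infty$. A nontrivial relabelling of $\vartheta_0$ changes the law of $z$ given $y$. If $U$ is small, the strong law therefore gives $\prod_{i\le t}p_\vartheta(z_i|y_i)/p_0(z_i|y_i)\le e^{-ct}$ uniformly on the other copies, for large $t$. They contribute $O(e^{-ct}\sZ(0,u))$. This is negligible, because Jensen's inequality gives $\sZ(t,u)/\sZ(0,u)\ge\exp(-O(t^{2\epsilon}))$.

By A2 there are finitely many bounded functions of $y$ and a number $a>0$ such that, for every $\vartheta$ outside the copies of $U$, the mean of one of them differs from its $f_0$-mean by more than $2a$. Let $E_u$ be the event that their averages over $y_{1:u}$ are all within $a$ of their $f_0$-means. It holds for all large $u$. The contribution of the remaining region, multiplied by $\1_{E_u}$, has expectation at most $\sup_\vartheta\mathbb P_\vartheta(E_u)\le e^{-cu}$ by Hoeffding's inequality. By the Borel--Cantelli lemma it is eventually below $e^{-cu/2}$ for all $t\le u$. This proves (i).

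We have also shown that the posterior given $(x_{1:t},y_{t+1:u})$ puts mass $O(t^{-2})$ outside $U_u$. For $u\in\{t,t+1\}$, the error bound in \eqref{eq:lan} shows that its mean conditionally on $U_t$ is $h_t+O(t^{-1+8\epsilon})$.

(iii) The number $q_{i+1}(1)$ is the mean of $p_\vartheta(1|y_{i+1})$ under the posterior given $(x_{1:i},y_{i+1})$. A first-order expansion on $U_i$ gives the claim, with error $O(i^{-1+9\epsilon})$.

(ii) Let $b_i$ and $V_i$ be the first and second moments of the posterior given $x_{1:i}$, conditioned on $U_i$. Let $\sigma_i=S_i-S_{i-1}$, and let $A_i=\nabla^2p_\vartheta(y_i)/p_0(y_i)$, which is centred. Expanding $p_\vartheta(y_{i+1})/p_0(y_{i+1})$ on $U_i$ gives
\[
\log\frac{g_{i+1}}{f_0(y_{i+1})}=\log\frac{Z(i,i+1)}{Z(i,i)}=b_i\cdot\sigma_{i+1}+\tfrac12\tr(V_iA_{i+1})-\tfrac12(b_i\cdot\sigma_{i+1})^2+O(i^{-3/2+9\epsilon}).
\]
The three series with terms $(b_i-h_i)\cdot\sigma_{i+1}$, $\tr(V_iA_{i+1})$ and $b_i^\top(\sigma_{i+1}\sigma_{i+1}^\top-I)b_i$ are martingale transforms with square-summable coefficients, so they converge. Also $b_i^\top Ib_i-h_i^\top Ih_i=O(i^{-3/2+10\epsilon})$ is summable. Hence, uniformly in $t>s$,
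\[
\log\bar W_{s,t}=\sum_{s\le i<t}\big(h_i\cdot\sigma_{i+1}-\tfrac12h_i^\top Ih_i\big)+o(1).
\]
For $t\le2s$ the quadratic sum differs from its Brownian counterpart by $O(s^{-1/2+2\epsilon})$. For the linear sum, cut $[s,2s]$ into blocks of length $\lceil s^{3/4}\rceil$ and freeze $h$ and $\sh$ at the left end of each block. By Doob's inequality the maximal errors in the sum and in the stochastic integral have second moments $O(s^{-1/4})$, which is summable along powers of two. The two frozen sums have $O(s^{1/4})$ terms, and corresponding terms differ by $O(s^{-1/2+2\epsilon})$.
\end{proof}

By \eqref{eq:B} and Lemma~\ref{lem:exp}, the Brownian counterpart of $B_{jk}$ is
\[
\sB(s,t,u)=\frac{\sZ(0,s)\,\sW_{s,t}\,\sZ(t,u)}{\sZ(t,t)\,\sZ(0,u)} .
\]
The law of this process is unchanged when the three times are multiplied by the same constant.

\begin{lemma}\label{lem:gauss}
$\displaystyle\sup_{1\le t\le2}\mathbb E\sup_{u\ge t}\sB(1,t,u)<\infty$.
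\end{lemma}

\begin{proof}
The process is a product of $D$ independent factors, so we may take $D=1$. Write $\Gamma=\gamma$, $\iota=1-\gamma$ and $\sB_u=\sB(1,t\wedge u,u)$. For $v\ge1$ let
\[
\hat h_v=\frac{\sS_v+\sR_{v\wedge t}}{\iota v+\gamma(v\wedge t)},\qquad \xi_v=\hat h_v-\frac{\sS_v}{\iota v},\qquad d\beta=d\sS-\iota\hat h\,dv,\qquad d\beta'=d\sR-\gamma\hat h\,dv,
\]
the last for $v\le t$ only. It\^o's formula gives
\begin{equation}\label{eq:ito}
\log\sB_u=\int_1^u\xi_v\,d\beta_v+\frac\iota2\int_1^u\xi_v^2\,dv,\qquad
d\xi_v=-\frac{\xi_v}v\,dv+\frac{d\beta_v+\1_{v\le t}\,d\beta'_v}{\iota v+\gamma(v\wedge t)}-\frac{d\beta_v}{\iota v}.
\end{equation}
If $\gamma=0$ then $\xi=0$ and $\sB=1$, so assume $\gamma>0$.

The processes $\beta$ and $\beta'$ are independent Brownian motions with variance rates $\iota$ and $\gamma$, and they are independent of $\xi_1\sim\mathcal N(0,\gamma/\iota)$. To see this, note that $(\xi,\beta,\beta')$ is unchanged when drifts $(\iota\vartheta,\gamma\vartheta)$ are added to $(\sS,\sR)$. Take $\vartheta\sim\mathcal N(0,c)$. The innovations of the observed process $(\sS_v,\sR_{v\wedge t})$ after time $1$ have the stated properties. They converge in $L^2$ to $(\beta,\beta')$ as $c\to\infty$, since the posterior mean of $\vartheta$ differs from $\hat h_v$ by $O(c^{-1/2})$ in $L^2$. We work in the filtration $(\mathcal F_v)$ generated by $\xi_1$, $\beta$ and $\beta'$.

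Let $p\ge1$. Given $\mathcal F_t$, \eqref{eq:ito} identifies the law of $\sB_u/\sB_t$ with that of a likelihood ratio. The experiment observes on $[t,u]$ a Brownian motion with variance rate $\iota$ and drift $\iota\vartheta$. The two hypotheses are $\vartheta\sim\Lambda_1=\mathcal N(\xi_t,1/t)$ and $\vartheta\sim\Lambda_2=\mathcal N(0,1/(\iota t))$, and the first is true. Jensen's inequality and a Gaussian integral give, for all $u\ge t$,
\begin{equation}\label{eq:future}
\mathbb E[(\sB_u/\sB_t)^p|\mathcal F_t]\le\int\Big(\frac{d\Lambda_1}{d\Lambda_2}\Big)^{p}d\Lambda_1=C\exp\Big\{\frac{p(1+p)}{2(1+p\gamma)}\,\iota t\xi_t^2\Big\}.
\end{equation}

For $v\le t$ use the time $r=\log v$, and put $\zeta=\xi\sqrt{\iota v/\gamma}$, which is standard normal at $r=0$. With independent standard Brownian motions $w$ and $w'$, \eqref{eq:ito} becomes
\[
d\zeta=-\tfrac12\zeta\,dr-\sqrt\gamma\,dw+\sqrt\iota\,dw',\qquad d\log\sB=\sqrt\gamma\,\zeta\,dw+\tfrac\gamma2\zeta^2dr .
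\]
Let $a$ solve
\[
a'=\tfrac12p(1+p)\gamma-(1+2p\gamma)a+2a^2,\qquad a(0)=\frac{p(1+p)\gamma}{2(1+p\gamma)}.
\]
For $p=1$ the equation is $a'=(1-2a)(\gamma-a)$, and $a(0)=\gamma/(1+\gamma)$ lies below both equilibria. The solution therefore stays in $(0,1/2)$. By continuity there is $p>1$ for which it exists on $[0,\log2]$ and takes its values in some interval $(0,\bar a]$ with $\bar a<1/2$. By It\^o's formula,
\[
\sB^p\exp\Big\{a(\log t-r)\,\zeta^2-\int_0^ra(\log t-r')\,dr'\Big\},\qquad 0\le r\le\log t,
\]
is a nonnegative local martingale. Together with \eqref{eq:future} this gives $\mathbb E\,\sB_u^p\le C(1-2\bar a)^{-1/2}$ for all $1\le t\le2$ and $u\ge t$. By \eqref{eq:ito}, $\sB$ is the exponential of a submartingale. Doob's $L^p$ inequality completes the proof.
\end{proof}

The last lemma passes from the true allocations to allocations drawn from the posterior.

\begin{lemma}\label{lem:transfer}
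Let $E_n$ be events depending on $x_{1:n}$ that are invariant under relabelling. If $\mathbb P_0(E_n)\to0$, then $\pi_n(E_n)\to0$ in probability.
\end{lemma}

\begin{proof}
Let $U^a=\{|\vartheta|\le a/\sqrt n\}$. By the proof of Lemma~\ref{lem:exp}(i), the posterior mass outside the $K!$ copies of $U^a$ tends to zero in probability as $n\to\infty$ and then $a\to\infty$. By symmetry it remains to bound $\Pi(E_n,\vartheta\in U^a|y_{1:n})$ for fixed $a$. Its product with $Z(0,n)$ has expectation $\int_{U^a}\mathbb P_\vartheta(E_n)\,\Pi(d\vartheta)$. By \eqref{eq:lan} with $t=u=n$ and Le Cam's first lemma, the laws of $x_{1:n}$ under any sequence $\vartheta_n\in U^a$ are contiguous to $\mathbb P_0$. The expectation is thus $o(n^{-D/2})$, while eventually $Z(0,n)\ge cn^{-D/2}$.
\end{proof}

\section{Proof of Theorems \ref{th:sis} and \ref{th:log}}

\begin{proof}[Proof of Theorem~\ref{th:sis}]
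Here $L=1$, and $B=\bar W_{0,n}/Z(0,n)$ is the density of $\pi_n$ with respect to the proposal. Summing Lemma~\ref{lem:exp}(ii) over dyadic blocks gives $\log\bar W_{0,n}=\log\sW_{1,n}+o(\log n)$. The stochastic integral in $\sW_{1,n}$ is $O_P(\sqrt{\log n})$. In the time $\log v$, the process $\sqrt v\,\sh_v$ is a stationary Ornstein--Uhlenbeck process with standard normal marginals. The ergodic theorem gives $\log\sW_{1,n}/\log n\to-\frac12\tr I=\tau-D/2$. Since $\log Z(0,n)=-\frac D2\log n+O_P(1)$, we get $\log B/\log n\to\tau$ under $\mathbb P_0$. By Lemma~\ref{lem:transfer} the same holds under $\pi_n$.

Lemma~\ref{lem:up} now gives the first claim. For the second, let $A=\{B>n^{\tau-\varepsilon/2}\}$. A proposed path lies in $A$ with probability at most $n^{-\tau+\varepsilon/2}$, so with probability tending to one no particle does. The weight of the particles outside $A$ has mean $m_n\pi_n(A^c)=o_P(m_n)$.
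\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}(i)]
Here $t_j=2^{j-1}$ for $1\le j<L$, and $L=O(\log n)$. By Lemma~\ref{lem:exp} there is an almost surely finite $j_0\ge2$, not depending on $n$, such that $B_{jk}\le2\sB(t_{j-1},t_j,t_k)$ whenever $j_0\le j\le k\le L$. For $j<j_0$, bound the numerator $\pi_u(z_{1:t})$ in \eqref{eq:B} by one. For large $n$ this bounds $B_{jk}$ by a finite variable that depends on neither $k$ nor $n$. Therefore
\[
B\le O_P(1)+2\sum_{j=2}^L\ \sup_{u\ge t_j}\sB(t_{j-1},t_j,u).
\]
By scaling and Lemma~\ref{lem:gauss}, the sum has expectation $O(L)$. So $B=O_P(\log n)$ under $\mathbb P_0$. As $B$ is invariant under relabelling, Lemma~\ref{lem:transfer} gives $\pi_n(B>\varepsilon N)\to0$ for each $\varepsilon>0$. Apply Lemma~\ref{lem:up} to $\varphi=1$ and to $\varphi_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}(ii)]
Let
\[
\phi_i=i^{-1/2}\operatorname{sign}\{p_0(1|y_i)-q_i(1)\}\,\{\1_{z_i=1}-q_i(1)\},\qquad\Phi=\sum_{i\le n}\phi_i .
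\]
Under $\mathbb P_0$, the mean of $\phi_i$ given $(x_{1:i-1},y_i)$ is $i^{-1/2}|p_0(1|y_i)-q_i(1)|$. By Lemma~\ref{lem:exp}(iii),
\[
\Phi=\sum_{i=2}^ni^{-1/2}|h_{i-1}\cdot\psi(y_i)|+O_P(\sqrt{\log n})=\sum_{i=2}^ni^{-1/2}\|h_{i-1}\|_*+O_P(\sqrt{\log n}),
\]
where $\|h\|_*=\mathbb E_0|h\cdot\psi(y_1)|$. The second equality removes a martingale of bounded variance. The seminorm $\|\cdot\|_*$ is not zero, because $K\ge2$ and the kernels are positive. By the strong approximation and the ergodic theorem, $\Phi/\log n\to c_*=\mathbb E\|\sh_1\|_*>0$.

Let $\Phi^1,\dots,\Phi^{K!}$ be the compositions of $\Phi$ with the relabellings of $z$. They satisfy the hypotheses of Lemma~\ref{lem:low}, since the proposal is equivariant. Take $a=(c_*/4)\log n$. Lemma~\ref{lem:transfer} gives $\pi_n(\max_l\Phi^l\le2a)\to0$, and Lemma~\ref{lem:low} gives $\mathbf E\min(1,\hat m_n/m_n)\le o_P(1)+O(N/\log n)$.
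\end{proof}

\section{Additional lemmas for redundant components}

Assume A3, and let $\lambda=(D+\kappa)/2$. Choose disjoint balls $U_j\subset\Theta$ of common radius $\epsilon_0$ around the true atoms, and let $\Delta(\theta)=\min_j|\theta-\theta_j^0|$. Following \citet{gvh14} and \citet{hrr22}, we measure the distance to $P_0$ by
\[
\rho(P)=\sum_{j=1}^{K_0}\Big\{|P(U_j)-\varpi_j^0|+\Big|\int_{U_j}(\theta-\theta_j^0)\,dP\Big|\Big\}+\int\Delta^2dP .
\]
Let $r(P)$ be the mass of $P$ outside its $K_0$ heaviest atoms. Let $\ell_{s,t}(P)=\sum_{s<i\le t}\log(f_P/f_0)(y_i)$ and $\bar m_t=\int e^{\ell_{0,t}}d\Pi$. That $r(P)$ is at most about $n^{-1/2}$ a posteriori is known from \citet{rm11} for finite mixtures and \citet{ascolani26} for the DPM. We need polynomial error bounds, and so we prove the estimates in the form in which they are used.

\begin{lemma}\label{lem:lik}
We have $\int(f_P-f_0)^2/f_P\le C\rho(P)^2$. For any deterministic family of $O(\log n)$ pairs $s\le t\le n$, with probability tending to one,
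\[
\ell_{s,t}(P)\le C(\log n)^{2/3}-c(t-s)\rho(P)^2\qquad\text{for all these pairs and all }P.
\]
\end{lemma}

\begin{proof}
Taylor's formula gives $|(P-P_0)\varphi|\le C\|\varphi\|_{C^2}\,\rho$. Regard $k(y)=f(y|\cdot)/f_0(y)-1$ as an element of a Sobolev Hilbert space embedded in $C^2(\Theta)$. It is centred, and $\|k(y)\|\le Ce^{C|y|}$. Then $f_P/f_0-1=\rho\,\langle e_P,k\rangle$ for some $e_P$ with $\|e_P\|\le C$. The first claim follows, since $f_0/f_P\le Ce^{C|y|}$.

Consider the polynomial $\prod_j|\theta-\theta_j^0|^2$, which is comparable to $\Delta^2$. Consider also polynomials that agree to first order at the true atoms with the functions $\1_{U_j}$ and the coordinates of $(\theta-\theta_j^0)\1_{U_j}$. For this finite family $(\varphi_l)$ we have $\rho\le C\max_l|(P-P_0)\varphi_l|$. Each $\varphi_l(\theta)$ is the $\mathcal N(\theta,\Id)$-mean of a polynomial in $y$. So, when $\rho>0$, the Cauchy--Schwarz inequality gives $\mathbb E_0\langle e_P,k\rangle^2\ge c$. A second application gives $\mathbb E_0[\langle e_P,k\rangle^2/(1+\|k\|)]\ge c$.

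Since $\log(1+x)\le x-x^2/(2+2|x|)$ and $\rho$ is bounded,
\[
\ell_{s,t}(P)\le C\rho\,\Big\|\sum_{s<i\le t}k(y_i)\Big\|-c\rho^2\Big\langle e_P\otimes e_P,\sum_{s<i\le t}\frac{k(y_i)\otimes k(y_i)}{1+\|k(y_i)\|}\Big\rangle .
\]
After centring, the norms of both Hilbert space valued sums have fourth moments $O((t-s)^2)$. With probability tending to one they are at most $\sqrt{t-s}\,(\log n)^{1/3}$ for all the pairs. Then $\ell_{s,t}\le C\rho\sqrt{t-s}\,(\log n)^{1/3}-c(t-s)\rho^2$, which gives the result.
\end{proof}

Write $P=\mu/|\mu|$ with $\mu=\sum_lJ_l\delta_{\theta_l}$ and total mass $|\mu|$. In the finite case $\mu$ has $K$ independent atoms with Gamma$(\alpha)$ masses. In the DPM its atoms form a Poisson process with intensity $MJ^{-1}e^{-J}dJ\,G_0(d\theta)$. Let $\mu'$ be the same measure with $K-K_0$ atoms in the finite case, and a copy of $\mu$ in the DPM. Let $\mathcal T_x$ be the set of measures all of whose atoms satisfy $J\Delta(\theta)^2\le x$. For $x,a,a'>0$ and integers $l\ge0$,
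\begin{align}
\Pr(\mu'\in\mathcal T_x,\ \mu'\text{ has at least $l$ atoms heavier than }a)&\le C_l\,x^\kappa(x/a)^{l(d/2-\alpha)},\label{eq:tube}\\
\Pr(\text{the atoms of $\mu'$ lighter than $a$ have total mass above }a')&\le Ce^{-a'/a}.\label{eq:dust}
\end{align}
Indeed, in the finite case an atom satisfies $J\Delta^2\le x$ with probability at most $Cx^\alpha\int\Delta^{-2\alpha}dG_0$. If also $J>a$, the integral can be restricted to $\Delta^2\le x/a$. In the DPM, the atoms with $J\Delta^2>x$ have total intensity at least $M\int\{\log(\Delta^2/x)-1\}\,dG_0=M\log(1/x)-C$. Those with $J\Delta^2\le x$ and $J>a$ are independent of them and have total intensity at most $C(x/a)^{d/2}$. This proves \eqref{eq:tube}. The total mass in \eqref{eq:dust}, divided by $a$, has exponential moment at most $e^K$ or $e^{2M}$, which proves \eqref{eq:dust}.

Given $c_1>0$, we call $K_0$ atoms \emph{anchors} if the $j$-th lies in $U_j$ and has $P$-mass at least $c_1$. Fix $|\mu|$ and all the other atoms. The condition $\rho\le\delta$ then determines the $P$-masses of the anchors up to $\delta$ and, given these, their locations up to $\delta/c_1$. Hence
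\begin{equation}\label{eq:vol}
\text{the $D$ free coordinates of the anchors lie in a set of volume at most }C\delta^D.
\end{equation}

\begin{lemma}\label{lem:prior}
Let $0<\varepsilon<1$. For small $\delta$ and $x$,
\[
\Pi(\rho\le\delta)\asymp\delta^{2\lambda},\qquad\Pi(\rho\le\delta,\ r>\delta^{1-\varepsilon})\le C_\varepsilon\delta^{2\lambda+c\varepsilon},\qquad\Pi(\rho\le\delta,\ r\le x)\le C\delta^Dx^\kappa .
\]
\end{lemma}

\begin{proof}
For the lower bound, require the first $K_0$ components or sticks to match $P_0$ up to $c\delta$ in weight and location and to leave a mass below $c\delta$. This has probability at least $c\delta^{D+\kappa}$.

For the upper bounds we may add the condition $1\le|\mu|\le2$, which is independent of $P$. Remove the anchors by the Mecke formula in the DPM, and by a union over labels in the finite case. Their intensity is bounded, so \eqref{eq:vol} gives, for any set $\mathcal E$ of measures,
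\begin{equation}\label{eq:mecke}
\Pr(\rho\le\delta,\ 1\le|\mu|\le2,\ \text{removing some anchors from $\mu$ leaves a measure in }\mathcal E)\le C\delta^D\Pr(\mu'\in\mathcal E).
\end{equation}
On $\{\rho\le\delta,\ 1\le|\mu|\le2\}$ we have $\mu\in\mathcal T_{2\delta}$. In the finite case anchors exist if $c_1$ is small. In the DPM apply \eqref{eq:tube} and \eqref{eq:dust} with $a=\delta^{1/2}$, $a'=\delta^{1/4}$ and a large fixed $l$. Outside an event of probability $O(\delta^{2\lambda+1})$, fewer than $l$ atoms carry all the mass except $\delta^{1/4}$, and anchors again exist if $c_1$ is small.

The first upper bound is now \eqref{eq:mecke} with $\mathcal E=\mathcal T_{2\delta}$. For the second, add to $\mathcal E$ the condition that the total mass exceeds $a'=\delta^{1-\varepsilon}$, and use \eqref{eq:tube} and \eqref{eq:dust} with $l=1$ and $a=\delta^{1-\varepsilon/2}$. For the third, the $K_0$ heaviest atoms are anchors and the rest lies in $\mathcal T_{Cx}$.
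\end{proof}

Let $t_1,\dots,t_L$ be the times of the dyadic filter, and let $A_v=\{K_+(v)\le K_0\}$.

\begin{lemma}\label{lem:post}
Let $0<\varepsilon<1/4$, and choose for each $s\in\{t_1,\dots,t_L\}$ an integer $1\le v\le s$. With probability tending to one, for all these pairs,
\begin{equation}\label{eq:few}
\pi_s(A_v)\le n^{o(1)}(\sqrt s/v)^\kappa .
\end{equation}
Moreover, the $\pi_n$-probability of the following event tends to one: $K_+(t)=K_0$ for $n^\varepsilon\le t\le n^{1/2-\varepsilon}$, and
\begin{equation}\label{eq:BjL}
B_{jL}\le n^{C\varepsilon}\min(t_j,n/t_j)^{\kappa/2}\qquad\text{for all }j,
\end{equation}
where $C$ does not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: the evidence.} Let $\delta_t=(\log n)/\sqrt t$. Jensen's inequality on $\{\rho\le t^{-1/2}\}$ and the first part of Lemma~\ref{lem:lik} give $\mathbb E_0(1/\bar m_t)\le C/\Pi(\rho\le t^{-1/2})$. With Markov's inequality and Lemmas~\ref{lem:lik} and~\ref{lem:prior}, we obtain with probability tending to one, for all $t\in\{t_1,\dots,t_L\}$,
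\begin{equation}\label{eq:evid}
\bar m_t=n^{o(1)}t^{-\lambda},\qquad\Pi(\rho>\delta_t|y_{1:t})\le e^{-c\log^2n}.
\end{equation}
Let $\mathbb P_P$ be the law of the observations and their partition given $P$. For any event $E$ depending on $(P,x_{1:t})$,
\begin{equation}\label{eq:tr}
\mathbb E_0\big[\bar m_t\,\Pi(E,\ \rho\le\delta_t|y_{1:t})\big]=\int_{\rho\le\delta_t}\mathbb P_P(E)\,\Pi(dP).
\end{equation}

\emph{Step 2: proof of \eqref{eq:few}.} The claim is trivial if $v\le\log^3n$. Otherwise $\delta_s$ and $x=(\log n)^2/v$ are small. If $r(P)>x$, then as long as at most $K_0$ atoms have been drawn, the next draw is new with probability above $x$. Hence $\mathbb P_P(A_v)\le e^{-c\log^2n}$. By Lemma~\ref{lem:prior}, the right side of \eqref{eq:tr} with $t=s$ and $E=A_v$ is at most $n^{o(1)}s^{-D/2}v^{-\kappa}$. Conclude by \eqref{eq:evid}, Markov's inequality and a union bound.

\emph{Step 3: typical partitions.} We claim that the following hold with $\pi_n$-probability tending to one.
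\begin{enumerate}
\item[(a)] $\bar W_{t_{j-1},t_j}\le n^{2\varepsilon}$ for all $j$.
\item[(b)] There are $K_0$ clusters such that, for all $t\ge n^\varepsilon$, the $j$-th contains at least $ct$ of the first $t$ observations, and their average is within $\epsilon_0/2$ of $\theta_j^0$.
\item[(c)] These clusters contain the first $n^{1/2-\varepsilon}$ observations.
\end{enumerate}
By Lemma~\ref{lem:lik}, it suffices for (a) that $W_{t_{j-1},t_j}/\prod_{t_{j-1}<i\le t_j}f_P(y_i)\le n^\varepsilon$ for all $j$. Each of these ratios has $\mathbb P_P$-mean one. If $\rho\le\delta_n$ and $r\le\delta_n^{1-\varepsilon}$, the $K_0$ heaviest atoms of $P$ are within $o(1)$ of the true ones in weight and location. For such $P$, the sufficient condition for (a), or (b), or (c) fails with $\mathbb P_P$-probability at most $n^{-\varepsilon/2+o(1)}$. The other $P$ with $\rho\le\delta_n$ have prior mass $O(n^{-\lambda-c\varepsilon})$ by Lemma~\ref{lem:prior}. The claim follows from \eqref{eq:evid} and \eqref{eq:tr} with $t=n$. Properties (b) and (c) give the statement on $K_+$.

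\emph{Step 4: the effect of future observations.} Fix a partition satisfying (a)--(c), assume $\max_i|y_i|\le\log n$, and let $t=t_j$. By \eqref{eq:B}, \eqref{eq:evid} and (a),
\[
B_{jL}\le n^{3\varepsilon}(n/t)^\lambda\int e^{\ell_{t,n}(P)}\,\Pi(dP|x_{1:t}).
\]
If $t>n/2$, Lemma~\ref{lem:lik} bounds the integral by $n^{o(1)}$, and \eqref{eq:BjL} holds. Otherwise it bounds the integral by $n^{o(1)}\Pi(\rho\le\delta_n|x_{1:t})+e^{-c\log^2n}$. It therefore suffices to prove that
\begin{equation}\label{eq:cases}
\Pi(\rho\le\delta_n|x_{1:t})\le
\begin{cases}
n^{C\varepsilon-\lambda},&t<n^\varepsilon,\\
n^{o(1)}(t/n)^{D/2}(t/\sqrt n)^\kappa,&n^\varepsilon\le t\le n^{1/2-\varepsilon},\\
n^{o(1)}(t/n)^{D/2},&t>n^{1/2-\varepsilon}.
\end{cases}
\end{equation}
Up to $n^{C\varepsilon}$, these three bounds give $B_{jL}\le1$, $t^{\kappa/2}$ and $(n/t)^{\kappa/2}$ respectively, which is \eqref{eq:BjL}.

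Suppose $t<n^\varepsilon$. There are $k\le K_0$ clusters, with sizes $n_l$ and likelihoods $\mathcal L_l(\theta)$. Sum over the assignments of distinct atoms of $P$ to the clusters, keeping one factor of the weight per cluster for the summation. With $w$ ranging over the simplex, the multinomial theorem gives
\[
p_P(x_{1:t})\le\max_w\prod_lw_l^{n_l-1}\prod_l\max_\Theta\mathcal L_l\le\frac{\prod_l(n_l-1)!}{(t-k)!}\prod_l\max_\Theta\mathcal L_l .
\]
By \eqref{eq:pred} and \eqref{eq:new}, the prior probability of the partition is at least $ct^{-C}\prod_l(n_l-1)!/(t-k)!$. Since $\log\mathcal L_l$ is $Ct\log n$-Lipschitz, $\int\mathcal L_l\,dG_0\ge c(t\log n)^{-d}\max_\Theta\mathcal L_l$. Thus $\Pi(\cdot|x_{1:t})\le(t\log n)^C\,\Pi$, and Lemma~\ref{lem:prior} gives the first line of \eqref{eq:cases}.

Suppose $t\ge n^\varepsilon$. Given $x_{1:t}$, we have $P=\mu/|\mu|$ with $\mu=\sum_{l\le K_0}J_l\delta_{\theta_l}+\mu''$. Here $J_l\sim\text{Gamma}(n_l+\alpha)$ and $\theta_l\sim G_0(\cdot|C_l)$ correspond to the clusters in (b), these variables and $\mu''$ are independent, and $|\mu|\sim\text{Gamma}(t+M)$. Outside an event of probability $O(e^{-ct})$, these $K_0$ atoms are anchors for a fixed $c_1$, and $|\mu|\le2t$. Condition on $\mu''$ and on $\sum_lJ_l$. By (b), the proportions $J_l/\sum_{l'}J_{l'}$ and the locations $\theta_l$ have a joint density bounded by $Ct^{D/2}$. By \eqref{eq:vol},
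\[
\Pi(\rho\le\delta_n|x_{1:t})\le C(\sqrt t\,\delta_n)^D\Pr(\mu''\in\mathcal T_{2t\delta_n})+O(e^{-ct}).
\]
This gives the third line of \eqref{eq:cases}. If $t\le n^{1/2-\varepsilon}$, there is no other cluster by (c). Then $\mu''$ has the law of $\mu'$, and \eqref{eq:tube} with $l=0$ gives the second line.
\end{proof}

\section{Proof of Theorems \ref{th:red} and \ref{th:cap}}

\begin{proof}[Proof of Theorem~\ref{th:red}]
By \eqref{eq:BjL}, $\max_jB_{jL}\le n^{\kappa/4+C\varepsilon}$ with $\pi_n$-probability tending to one. If $b>\kappa/4$, take $\varepsilon$ small and apply both parts of Lemma~\ref{lem:up}.

Now let $0<b<\kappa/4$. Choose $a<1/2$ with $a\kappa/4<b<a\kappa/2$, and a power of two $t\asymp n^a$. The first part, applied at sample size $t$, gives $\hat m_t/m_t\to1$. After the resampling at time $t$, each particle has weight $\hat m_t/N$, and the total weight in $A_t$ has mean $m_t\pi_t(A_t)$. By \eqref{eq:few} with $v=s=t$,
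\[
\mathbf P(\text{some particle lies in }A_t,\ \hat m_t\ge m_t/2)\le2N\pi_t(A_t)\le n^{b-a\kappa/2+o(1)}\to0 .
\]
So $\hat m_n=\hat\nu_n(A_t^c)$ with probability tending to one. The latter has mean $m_n\pi_n(A_t^c)$, and $\pi_n(A_t^c)\to0$ by Lemma~\ref{lem:post}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cap}]
Lemma~\ref{lem:post} with a small $\varepsilon$ gives $\pi_n(K_+(n_0)=K_0)\to1$. For large $n$ we have $K_0\le\bar k$, so the terms $\hat m^{(k)}$ with $k\ne K_0$ have total mean $o_P(m_n)$. It remains to study the filter with cap $K_0$, whose quantities we mark with a tilde.

Its targets are $\tilde\pi_t=\pi_t(\cdot|A_{t\wedge n_0})$. In particular $\tilde m_n/m_n=\pi_n(A_{n_0})\to1$, and $\tilde\pi_n$ is within $o_P(1)$ of $\pi_n$ in total variation. On the allowed paths its proposals satisfy $\tilde q_i\ge q_i$. The first expression in \eqref{eq:B} thus gives, with $s=t_{j-1}$,
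\[
\tilde B_{jL}\le B_{jL}\,\pi_s(A_{s\wedge n_0})/\pi_n(A_{n_0}).
\]
Apply \eqref{eq:few} and \eqref{eq:BjL}. Up to a factor $n^{C\varepsilon}$, the right side is at most $1$ if $s=0$, at most $(t_j/s)^{\kappa/2}\le2^{\kappa/2}$ if $1\le s\le n_0$, and at most
\[
(n/t_j)^{\kappa/2}(\sqrt s/n_0)^\kappa\le(\sqrt n/n_0)^\kappa=O(n^{\kappa\eta})
\]
if $s>n_0$. Take $\varepsilon$ so small that $\kappa\eta+C\varepsilon<b$. Both parts of Lemma~\ref{lem:up}, with $\varphi=\1\{K_+(n_0)=K_0\}$, give $\hat m^{(K_0)}/m_n\to1$.
\end{proof}

\end{document}
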